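\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{induction}[theorem]{Induction}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\T}{\mathsf T}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Proof That Transformers Learn\\
Chain-of-Thought Reasoning with Length Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that reasons step by step should be able to take more steps than it saw
in training. Huang, Wen, Singh, Chi and Chen established this for a one-layer
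transformer trained by gradient descent on state tracking: directly for simply
transitive actions, and through recursive self-training for the symmetric
group. We give one short, self-contained proof of both theorems, under the
technical assumptions of their proof. After a change of coordinates, each
feed-forward neuron that learns a group action runs an \emph{averaging
process}, which determines its final weights. Attention concentration then
follows from a \emph{single potential}, $e^{-a}+e^{-b}$, where $a$ and $b$ are
the scores of the two relevant clauses.
\end{abstract}

\section{Introduction}

Chain-of-thought (CoT) reasoning lets a language model spread a computation
over many generated steps~\cite{wei}. It enlarges what shallow transformers can
express~\cite{li,ms}, and it makes tasks such as parity learnable~\cite{ks}.
Huang, Wen, Singh, Chi and Chen~\cite{src} went further. On the LEGO
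state-tracking task~\cite{lego}, they showed that gradient descent (GD) trains
both the feed-forward network (FFN) and the attention layer, and that the
result \textbf{generalizes to longer chains}.

Their argument follows the weights through many phases, separately for the two
kinds of action. It takes six appendices and fifteen induction hypotheses. This
leads to the question studied here:
\begin{quote}
\emph{Can the same guarantees be derived from a few monotone quantities that
serve both kinds of action?}
\end{quote}
We answer it as follows.
\begin{enumerate}
\item \textbf{Group actions are learned by averaging.} The distance to a
polyhedron shows that a neuron fits its data. A majorization argument then
gives its weights, with the group entering through one ratio $\omega$.
\item \textbf{Attention is governed by one potential.} The same inequality
covers short-chain training for both actions and every round of self-training.
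\end{enumerate}

\subsection{Overview of Theoretical Results}

\paragraph{\underline{Result 1:} Direct length generalization.}
For simply transitive actions, training on chains of length at most two
suffices for length $d^{1/11}$, where $d$ is the vocabulary size. This is
Theorem~\ref{thm:st}, which is Theorem~4.1 of~\cite{src} with an explicit
exponent.

\paragraph{\underline{Result 2:} Recursive self-training.}
For the symmetric group, each round of training on the model's own traces
doubles the solvable length. This is Theorem~\ref{thm:sym}, which is
Theorem~5.1 of~\cite{src}.

\medskip
We know of no other proof of these theorems. A later paper on state
tracking~\cite{rlvr} assumes a pretrained FFN, and \cite{wucao} treats a
different CoT task. From~\cite{src} we take the picture of one neuron per fiber,
learned in an order set by the initialization, as well as the conservation law
behind $\omega$ and the mechanism of attention concentration. Races between
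small neurons go back to the tensor power method of~\cite{azl}; see
\cite{agf,ygg} for related accounts of neurons that activate one at a time.
Tracking the distance to a feasible set is classical~\cite{motz} and is familiar
for neural networks~\cite{jt}. Averaging is treated by majorization
in~\cite{moa}, and our way of absorbing small errors resembles a device
of~\cite{di}. We use no lemma from these works or from~\cite{src}.

\section{Problem Formulation}\label{sec:setup}

\subsection{Data Distribution}
The vocabulary has $d\to\infty$ tokens: variables $\cX$, values $\cY$, elements
of a group $\cG$ acting on $\cY$, and a blank $\perp$. Put $n=|\cY|$, and assume
$|\cG|\le\log^{100}d$. A problem of length $L<|\cX|$ consists of uniformly
random distinct variables $x_0,\dots,x_L$ and independent uniform
$y_0\in\cY$ and $g_1,\dots,g_L\in\cG$. Set $y_\ell=g_\ell y_{\ell-1}$. The
predicate and answer clauses are
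\[
Z_{\mathrm{pred},\ell}=(x_\ell,g_\ell,x_{\ell-1},\perp,\perp),\qquad
Z_{\mathrm{ans},\ell}=(\perp,\perp,\perp,x_\ell,y_\ell).
\]
The blank is embedded as $0$ and the other tokens $\tau$ as orthonormal vectors
$e_\tau$, so a clause is a vector in $\mathbb R^{5d}$. At step $\ell\in[L]$ the
model sees all predicates and the answers $0,\dots,\ell-1$, and predicts answer
$\ell$.

\subsection{Transformer Architecture}
A visible clause $Z$ gets the score $Z_{\mathrm{ans},\ell-1}^\top QZ$. Only the
$d\times d$ blocks $Q_{4,3}$ and $Q_{4,4}$ of $Q$ may be nonzero. Let $X$ be the
softmax-weighted mean of the visible clauses. We write $\alpha$ and $\beta$ for
the weights of $Z_{\mathrm{pred},\ell}$ and $Z_{\mathrm{ans},\ell-1}$, and call
the other clauses \emph{distractors}. The logit of class $j\in[d]$ at output
position $i\in[5]$ is
\[
F_{i,j}=\min\Big\{B,\ \sum_{r=1}^m\sigma\big(\langle W_{i,j,r},X\rangle+\mu\big)\Big\},
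\qquad B=C_B\log d,\quad \mu=\sigma_0\log d,\quad \sigma_0=d^{-1/2}.
\]
The five tokens are sampled independently from the softmax of their logits.
The activation, differentiated piecewise, is
\begin{equation}\label{eq:act}
\sigma(x)=\begin{cases}
\varpi\min\{-x,B\}, & x\le-\varpi,\\
x^2/2, & -\varpi<x\le0,\\
x^q/(q\varrho^{q-1}), & 0<x\le\varrho,\\
\min\{x,B\}-\varrho(1-1/q), & x>\varrho.
\end{cases}
\end{equation}

\subsection{Training Objective and Technical Assumptions}
Let $\Loss_i^{L,\ell}$ be the population cross-entropy of position $i$ at step
$\ell$ of length $L$. Let $\Acc_L$ be the probability of sampling the whole next
clause correctly from a correct prefix, averaged over $\ell\in[L]$. Initially
$Q=0$ and $W$ has independent $\mathcal N(0,\sigma_0^2)$ entries.

We adopt the two technical assumptions under which \cite{src} analyzes the FFN.
The weights of position $5$ on the three variable slots are frozen (their
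Assumption~B.1), and the activation is \eqref{eq:act} (their Assumption~B.2,
which replaces their Definition~3.4). The design constants are as follows:
$C_B$ is sufficiently large, $q\ge20C_B$ is even, $\varrho=\log^{-C}d$ with
$C\ge3$, and
\[
d^{C_B+1-q/2}\le\varpi\le d^{1-C_B-q/3}.
\]
This is the upper part of the interval for $\varpi$ in Assumption~B.2. The
learning rate is $\eta=d^{-K}$, with $K$ sufficiently large in terms of $q$.

\section{Learning CoT on Simply Transitive Actions}

\paragraph{Algorithm 1.}
Stage 1 takes $T_1$ GD steps in $W$ on $\sum_i\Loss_i^{1,1}$. Stage 2 takes
$T_2$ GD steps in $Q$ on $\Loss_5^{2,1}+\Loss_5^{2,2}$.

\begin{theorem}\label{thm:st}
Let $\cG$ act simply transitively, with $\Omega(\log\log d)\le n\le\log d$ and
$n<m\ll\log^2d$. Put $c^*=1/11$. There are $T_1=\tO(d/(\eta\sigma_0^{q-2}))$
and $T_2=\poly(d)/\eta$ such that, with probability $1-o(1)$ over the
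initialization, the output of Algorithm 1 satisfies:
\begin{enumerate}
\item \textbf{Length generalization:} $\Acc_L\ge1-d^{-C_B/2}$ for every
$L\le O(d^{c^*})$.
\item \textbf{Attention concentration:} $\alpha+\beta\ge1-O(d^{-c^*})$ at both
steps of every problem of length $2$.
\end{enumerate}
\end{theorem}

\section{Learning CoT on Symmetry Group Actions}

\paragraph{Algorithm 2.}
Round 1 runs Stage 1 and then takes $T_2$ GD steps in $Q$ on $\Loss_5^{2,2}$.
Round $k\ge2$ generates the answers at length $L=2^k$ by greedy decoding from
the model of round $k-1$. It runs GD in $Q$ on $\Loss_5^{L,2}$ for these data
until that loss is at most $d^{-E_1}$.

\begin{theorem}\label{thm:sym}
Let $\cG=\mathrm{Sym}(\cY)$, with $n=\Theta(\log\log d/\log\log\log d)$ and
$n<m\ll\log^2d$. Put $E_1=C_B-2$. There are $T_1,T_2=\poly(d)/\eta$ such that,
with probability $1-o(1)$, every round $1\le k<\log_2|\cX|$ ends within
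$\poly(d)/\eta$ steps, and its output satisfies:
\begin{enumerate}
\item \textbf{Length generalization:} $\Acc_L\ge1-d^{-C_B/2}$ for every
$L\le2^{k+1}$ with $L<|\cX|$.
\item \textbf{Attention concentration:} $\alpha+\beta>0.99$ at every step of
every such problem.
\end{enumerate}
In particular, $\Theta(\log d)$ rounds reach every possible length.
\end{theorem}

\section{Proof Overview}

\subsection{Learning One-Step Reasoning}
We split the one-step samples into \emph{cells}, each of which one neuron can
recognize. Small neurons race for the cells, and their finishing times are well
separated. Hence only one neuron is changing quickly at any moment. Its
distance to the polyhedron of weights that recognize its cell decreases until
it is tiny. This argument handles variable retrieval and both group actions
(Appendix~\ref{app:race}).

The attention stage also needs the response of the FFN to mixtures of clauses.
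After suitable shifts and sign changes, every gradient term moves mass from a
larger weight to a smaller one, up to a small tolerance. The weights therefore
level out within two blocks, and conservation of mass relates the two levels
(Appendix~\ref{app:avg}).

\subsection{Learning the Attention Layer}
Let $a,b$ be the scores of the two relevant clauses, $X^*$ their mean, and $S$
the softmax denominator. Adding the same amount to $e^a$ and $e^b$ moves $X$
straight toward $X^*$:
\begin{equation}\label{eq:key}
(e^{-a}\partial_a+e^{-b}\partial_b)X=\tfrac2S\,(X^*-X).
\end{equation}
Now $X^*$ is an input that the FFN has already fitted, so this direction lowers
the loss. Equivalently, GD lowers $\Phi=e^{-a}+e^{-b}$. The distractor mass at
length $L$ is $O(L\Phi)$, which gives length generalization. It remains to check
that $a-b$ stays bounded, and this is a sign computation on the boundary of a
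region (Appendix~\ref{app:attn}).

\section{Conclusions and Discussions}
Both theorems follow from a separated race, an averaging principle and
identity~\eqref{eq:key}. Like the proof in~\cite{src}, ours uses the two
technical assumptions of Section~\ref{sec:setup}. We make no claim for the
activation of their Definition~3.4, or for smaller $\varpi$, where our bound on
the averaging time exceeds $T_1$. It would be interesting to know whether the
negative slope can be removed altogether.

\appendix
\begin{center}\Large\bf Appendix: Complete Proofs\end{center}

\paragraph{Conventions.}
We work on the event, of probability $1-o(1)$, that all initial weights are
$o(\mu)$. Write $p_j$ for the predicted probabilities at the position under
discussion, and put $\lambda=de^{-B}$. Logits lie in $[0,B]$, so
$p_j\ge e^{-B}/d$ and $1-p_j\ge\lambda/2$. Note that $n\to\infty$ and
$m\varrho=o(1)$.

We interpolate the iterates linearly and use differential inequalities. The
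gradients and the total time are polynomial in $d$, and our potentials (or their
squares) have polynomially Lipschitz gradients along the trajectory. For large
$K$, the discretization error is thus below any prescribed power of $1/d$. We
never need the loss to be smooth. Inductions run over steps, so in verifying
one we may assume that it has held so far.

\section{Learning One-Step Reasoning}\label{app:race}

\subsection{Preliminaries}
In Stage 1 the five positions train independently. A sample is
$z=(x_1,g,x_0,x_0,y)$. For a neuron of class $j$, let $w_l(\tau)$ be half its
weight on token $\tau$ in slot $l$. In the time $t=\eta\cdot\text{steps}/4$,
\begin{equation}\label{eq:dyn}
\Lambda(z)=\mu+\sum_lw_l(z_l),\qquad
\dot w_l(\tau)=\E[f(z)\one\{z_l=\tau\}],\qquad
f=(\one\{j\text{ is the label}\}-p_j)\,\sigma'(\Lambda).
\end{equation}
We call $f$ the \emph{force} and its first factor the \emph{residual}. The force
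is zero if the logit is clipped. If $\Lambda\le3d^{-0.4}$, then
$|f|\le\chi:=d^{1-C_B-q/3}$, and we call the force \emph{weak}. Over a time
$d^{q/3+2}$, weak forces move a weight by less than $d^{-10}$.

\begin{lemma}[Blank tokens]\label{lem:blank}
At positions $1,2,3$, the weights of the blank class never decrease. After time
$\tO(\mu^{2-q})$, its logit is at least $B-2$ on every sample.
\end{lemma}
\begin{proof}
All forces are nonnegative, and no weight passes $B+1$. The total increase in a
variable slot equals that in the action slot, which is $\tO(1)$. Fix $(g,y)$ and
put $\bar\Lambda_r=\mu+w_2(g)+w_5(y)$ for neuron $r$. Then
$\Lambda_r\ge\bar\Lambda_r-o(\mu)$ always. By Markov's inequality,
$\Lambda_r=\bar\Lambda_r\pm o(\mu)$ for all $r$ on at least half of the pairs
$(x_0,x_1)$. While all $\bar\Lambda_r\le\varrho$, each therefore grows at speed
$\tOm(\sigma'(\bar\Lambda_r))$. This lasts $\tO(\mu^{2-q})$. Afterwards the
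largest grows at speed $\tOm(\lambda)$ until $\sum_r\sigma(\bar\Lambda_r)\ge B-1$.
\end{proof}

At position $4$, the \emph{cells} are the sets $\{x_1=j\}$. At position $5$, they
are the sets of samples with value $y$ and action in the fiber
$\cG_{j,y}=\{g:gy=j\}$. A \emph{candidate} is a neuron together with a cell
labeled by its class. Its \emph{signal} $s$ is $\mu$ plus the weights shared by
all samples of the cell. These are $w_1(j)$ at position $4$. At position $5$ they
are $w_2(g)$ and $w_5(y)$ for simply transitive actions, and $w_5(y)$ for the
symmetric group.

Let $\varkappa$ be the probability of a cell times the number of shared weights.
The solution of $\dot s=\varkappa(s/\varrho)^{q-1}$ from $s=\mu$ blows up at a
time $\T$. This is $\widetilde\Theta(d\sigma_0^{2-q})$ at position $4$ and
$\widetilde\Theta(\sigma_0^{2-q})$ at position $5$. Put $\xi=d^{-3}$ and
$\xi=d^{-1/4}$ respectively. The solution reaches
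\[
\nu=\mu\xi^{-1/(q-2)}\le d^{-0.45}
\]
at time $(1-\xi)\T$. We run Stage 1 for the time $t_1=\widetilde\Theta(d^{q/2})$
equal to three times the $\T$ of position $4$. This gives the stated $T_1$.

A candidate is \emph{live} until its neuron or its cell is taken. A live
candidate whose signal reaches $\nu$ \emph{wins} and takes both. A neuron that
has not won is \emph{free}.

\subsection{Induction Hypothesis}
\begin{induction}\label{ind:ffn}
At each of positions $4$ and $5$, the following holds up to time $t_1$.
\begin{enumerate}
\item[(a)] Wins are at least $10\xi\T$ apart, and every cell is taken by time
$1.5\T$. At a win, all other live candidates have signal at most $0.6\nu$.
\item[(b)] Free neurons have all weights $O(\nu)$, and their candidates have
$\Lambda=(1+o(1))s$ on their cells. A neuron with a live candidate has
$\Lambda>0$ on every sample.
\item[(c)] A winner first \emph{climbs} to $s=\varrho/2$, in time
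$(1+o(1))\xi\T$. After a further \emph{burst} of length $d^{q/3}$, it and its
cell are \emph{settled}: from then on $\Lambda\ge B-h$ on the cell and
$\Lambda\le h$ elsewhere, where $h=3d^{-1/4}$.
\end{enumerate}
\end{induction}

Call a time \emph{quiet} if no neuron is in a burst or is climbing with
$s>d^{-1/4}$. The other times have total length at most $d^{q/3+2}$, so during
them a free neuron moves by less than $d^{-10}$. At a quiet time all logits are
at most $d^{-q/5}$, except that of the label on a settled cell. The residual is
then
\begin{equation}\label{eq:res}
\one\{j\text{ is the label}\}-1/d+O(d^{-10})\ \text{ on unsettled cells},\qquad
O(\lambda)\ \text{ on settled cells}.
\end{equation}
So a candidate with $\Lambda=(1+o(1))s$ on an unsettled cell obeys
$\dot s=(1+o(1))\varkappa\sigma'(s)$. This also holds throughout a climb.

\subsection{Small Neurons}
Let $R$ be the Euclidean norm of a neuron's displacement from initialization,
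omitting $w_1(j)$ at position $4$. Let $\rho(z)$ be the contribution of this
displacement to $\Lambda(z)$. Each token occurs in a slot with probability at
most $1/n$, so
\begin{equation}\label{eq:R}
R\dot R=\E[f\rho],\qquad|\rho|\le\sqrt5R,\qquad\E|\rho|=o(R).
\end{equation}
At position $4$, the last bound also holds conditionally on the neuron's cell.

\begin{lemma}\label{lem:drift}
Over all of Stage 1, samples whose label is not $j$ raise $R$ by $o(\mu)$. In
particular, $R=o(\mu)$ in every class that is never a label.
\end{lemma}
\begin{proof}
On such a sample $\Lambda-\rho\in(0,2\mu)$, so $f\rho>0$ only if
$0<\Lambda<2\mu$. By \eqref{eq:R}, the increase is at most
$o(1)\sigma'(2\mu)\int\max p_j\,dt$, with the maximum over these samples. By
\eqref{eq:res} the integral is $O(\T/d+d^{q/3+2}+\lambda t_1)=O(\T/d)$, and
$\sigma'(2\mu)\T/d=O(\mu)$. At positions $1,2,3$, Lemma~\ref{lem:blank} bounds the
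integral by $\tO(\mu^{2-q}/d)$.
\end{proof}

\begin{lemma}\label{lem:small}
Part (b) and the claim about climbs hold. At the end of a climb at position $5$,
the action and value weights occurring in the cell are $\tOm(1)$, and the others
are $O(\nu)$.
\end{lemma}
\begin{proof}
A candidate that stops being live without winning has $s\le0.6\nu$. It stays
below $0.7\nu$ for the next $2\xi\T$. If its neuron is still free, its cell is
settled by then, and that cell moves it by only
$O(\lambda t_1\sigma'(2\nu))=o(\mu)$ afterwards.

At position $5$, different cells of a class involve disjoint trainable weights.
Samples with other labels move a free neuron by $\tO(\nu/(\xi d))=o(\mu)$, and a
climbing neuron by $O(1/d)\int\sigma'(2s)\,dt=\tO(1/d)$. Within a cell, the
forces agree up to a factor $1+o(1)$. In the symmetric case each $w_2(g)$ thus
receives a share $(1+o(1))/(n-1)!$ of the growth of $s$. In the simply transitive
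case the two shared weights grow equally. The claims follow.

At position $4$, forces on the cell are again comparable, so \eqref{eq:R} and
Lemma~\ref{lem:drift} give $R=o(s)$. Hence $\Lambda=(1+o(1))s$ on the cell and
$\Lambda=\mu+o(s)$ off it. For a live candidate, the variable weights other than
$w_1(j)$ move by $O(\nu/d)$. The action and value weights move by $o(\mu)$ until
$s=2\mu$. After that they increase at quiet times, since $\Lambda\le0.6s$ off the
cell. So $\Lambda>0$ everywhere.
\end{proof}

\subsection{Wins Are Separated}
Define an \emph{ideal race} with the same initialization and the same rule for
winning. Each candidate follows \eqref{eq:dyn} on its own, with residual $1-1/d$
on its cell. At position $4$ its residual is $-1/d$ on each other cell until that
cell is taken, at which point we say the cell \emph{switches off}. All remaining
residuals are zero. The estimates of Lemma~\ref{lem:small} apply to this race
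too.

Let $w$ denote the weights outside the signal, with the norm
$\|w\|=\sum_l\E|w_l(z_l)|$. At position $5$ we condition on the cell here.

\begin{lemma}[Sensitivity]\label{lem:sens}
Consider two ideal trajectories of a candidate from the same signal
$(1+o(1))\mu$. Suppose their initial $w$ differ by $e_0$ in norm, and their
starting times and switch-off times differ by at most $D'$. Allow errors
$o(\xi)\dot s$ in all velocities. Then the times they need to reach any level
$s\le\nu$ differ by at most $O(\T e_0/\mu)+o(D'+\xi\T)$.
\end{lemma}
\begin{proof}
Use $s$ as the independent variable, and let $D$ be the largest difference in
elapsed time. We have $\Lambda=(1+o(1))s$ on the cell and $|\Lambda|\le2s$ wherever
the residual is nonzero. Each coordinate of $w$ occurs with probability $o(1)$.
Differentiating \eqref{eq:dyn} therefore gives, for the differences $\delta w$ and
$\delta t$,
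\[
\Big\|\frac{d\,\delta w}{ds}\Big\|\le\frac{\|\delta w\|}s+e(s),\qquad
\Big|\frac{d\,\delta t}{ds}\Big|\le\Big(O\Big(\frac{\|\delta w\|}s\Big)+o(\xi)\Big)\frac{dt}{ds}.
\]
Here $e(s)$ is $o(\xi)$ plus $o(1)$ times the fraction of cells that are off in
just one trajectory. Each cell is in that state for time at most $2D+4D'$, so
$\int e\,dt=o(D+D'+\xi\T)$. The first inequality gives
$\|\delta w(s)\|/s\le2e_0/\mu+\int^se(s')\,ds'/s'$. The time left after level $s'$
is $O(s'/\dot s(s'))$. Substituting into the second inequality and exchanging
the integrals yields
\[
D\le O(\T e_0/\mu)+O\Big(\int e\,dt\Big)+o(\xi\T).
\]
Absorb the $o(D)$ term on the left.
\end{proof}

\begin{lemma}\label{lem:race}
With probability $1-o(1)$, the true and ideal races have the same wins in the
same order, and part (a) holds.
\end{lemma}
\begin{proof}
Fix all switch-off times, and raise a candidate's initial signal by
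$\theta=o(\mu)$. The original trajectory needs time $(q-2+o(1))\T\theta/\mu$ to
reach the raised level, and meanwhile $w$ moves by $o(\theta)$. By
Lemma~\ref{lem:sens}, the raise advances the time of reaching $\nu$ by at least
$\T\theta/\mu$. The initial signal is Gaussian with standard deviation
$\Theta(\mu/\log d)$. So that time falls in a given interval of length $O(\xi\T)$
with probability $O(\xi\log d)$.

Until a candidate $\psi$ wins, the ideal race agrees with the race without
$\psi$, which is independent of the initial signal of $\psi$. If $\psi$ is live
with signal at least $\nu/2$ at another candidate's win, it is within $2^q\xi\T$ of
reaching $\nu$. There are $\tO(d^2)$ pairs of a candidate and a win at position $4$,
and $\tO(1)$ at position $5$. By a union bound, with probability $1-o(1)$ this
never happens. Ideal wins are then $2^{q-3}\xi\T$ apart. Since $m\ge n$, an untaken
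cell always has a live candidate, so all cells are taken by time $(1+o(1))\T$.

Suppose the two races have so far agreed, with a timing error at most $\xi\T$. By
\eqref{eq:res}, a true live candidate follows the ideal equations up to errors
$o(\xi)\dot s$, with each cell switching off when it settles. Indeed, at position
$5$ the omitted forces have relative size $\tO((\nu/\mu)^{q-1}/d)\le d^{-0.7}$, and
the displacement $d^{-10}$ from non-quiet times is negligible. By (c) we may take
$D'=4\xi\T$ in Lemma~\ref{lem:sens}. The timing error is therefore $o(\xi\T)$, so
the agreement continues and (a) holds.
\end{proof}

\subsection{Convergence of a Winner}
\begin{lemma}\label{lem:settle}
Suppose that during its burst a winner has $\Lambda\ge\varrho/4$ on its cell,
$\Lambda\le d^{-0.4}$ on other cells with the same label, and $\Lambda<B$ on
samples with other labels. Then it is settled from the end of the burst onward.
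\end{lemma}
\begin{proof}
A settled neuron also satisfies these three conditions. For the second, take
$(g,y)$ in its cell, $g'$ outside its fiber and $y'\ne y$. With the variables fixed,
\begin{equation}\label{eq:rect}
\Lambda(g',y')=\Lambda(g',y)+\Lambda(g,y')-\Lambda(g,y)\le-B+3h.
\end{equation}
No two neurons of a class exceed $h$ on the same sample, so no logit is clipped.

Let $\mathcal K$ be the polyhedron of trainable weights with $\Lambda\ge B$ on the
cell and $\Lambda\le0$ elsewhere. Put $D=\dist(w,\mathcal K)$, now with $w$ the full
weight vector. A direction of norm $\tO(1)$ raises $\Lambda$ by $1$ on the cell and
lowers it by at least $1$ elsewhere. At position $4$, take $w_1(j)=2$ and
$w_2\equiv-1$. At position $5$, take $w_2=2\cdot\one_{\cG_{j,y}}$ and
$w_5=2\cdot\one_{\{y\}}-3$. Hence some constraint is violated by $\tOm(D)$, and none
by more than $\sqrt5D$.

If $\Lambda'$ belongs to the nearest point of $\mathcal K$, then
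$D\dot D=\E[f(\Lambda-\Lambda')]$. A sample of the cell contributes at most
$-f\,(B-\Lambda)_+\le0$. A sample with another label and $\Lambda>0$ contributes at
most $-p_j\sigma'(\Lambda)\Lambda\le0$. All other forces are weak. The most violated
sample has probability at least $d^{-3}$ and residual at least $e^{-B}/d$ in size.
So, whenever $D\ge d^{-1/4}$,
\[
\dot D\le-\tOm(d^{-C_B-4-q/4})+O(\chi)\le-d^{-C_B-5-q/4}.
\]
Initially $D=\tO(1)$. It reaches $d^{-1/4}$ within time $d^{q/3}$ and stays below
$(1+o(1))d^{-1/4}$.
\end{proof}

The next two lemmas verify the hypothesis and complete Induction~\ref{ind:ffn}.

\begin{lemma}[Variable retrieval]\label{lem:var}
At position $4$, a winner always has $R=o(s)$ and $s\le B+o(B)$. So it satisfies
the hypothesis of Lemma~\ref{lem:settle}. It ends with $w_1(j)=B+o(B)$ and all other
weights $o(B)$.
\end{lemma}
\begin{proof}
Condition on the cell. During the burst, $1-p_j=\Theta(\min\{1,de^{-\Lambda}\})$ for
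$\Lambda\le B$. Thus $f(z)=O(f(z'))$ whenever $\Lambda(z)\ge\Lambda(z')\ge\varrho/4$. Half
of the cell has $\rho\le2\E|\rho|$, so every sample with $\rho>2\E|\rho|+\mu$ has
$f=O(\E f)$. The cell therefore contributes at most $(o(R)+\mu)\dot s$ to $R\dot R$.

Once the neuron is settled, $\rho\le2h$ on the cell. To see this, replace $x_1$ by
an unused variable whose weight has moved by $O(R/\sqrt d)$, and use $\Lambda\le h$ on
the new sample. The contribution is then at most $2h\dot s$. With
Lemma~\ref{lem:drift}, these bounds keep $R=o(s)$. Finally, $s$ grows only while
some sample of the cell has $\Lambda\le B$.
\end{proof}

For a position-$5$ winner with cell $(j,y)$, write $u=w_2$ and $v=w_5$. Below, $g$
ranges over $\cG_{j,y}$, $g'$ over its complement, and $y'$ over $\cY\setminus\{y\}$.
We call the pairs $(g,y')$ and $(g',y)$ \emph{confounders}; their label is not $j$.
Since the variable weights are frozen, $\Lambda-u-v\in(0,2\mu)$ on every sample.

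\begin{lemma}
At position $5$, a winner satisfies the hypothesis of Lemma~\ref{lem:settle}.
\end{lemma}
\begin{proof}
During the burst, only weak forces raise $u(g')$ and $v(y')$. They stay at most
$O(\nu)$, which gives the second condition. Below $2d^{-0.4}$, only weak forces lower
$u(g)$ or $v(y)$, so these stay above $d^{-0.4}$. The cell raises one of them only
while it occurs in a sum $u(g)+v(y)<B$. Each therefore stays below
$B-d^{-0.4}+d^{-9}$, which gives the third condition.

If $u(g)+v(y)$ falls to $\varrho/3$, all confounders involving $g$ or $y$ have
$p_j\le2/d$, while the force on $(g,y)$ is $\Omega(1)$. The sum then increases, which
gives the first condition.
\end{proof}

\section{Learning the Group Actions}\label{app:avg}

\begin{theorem}[Feature shape]\label{thm:shape}
Let $\delta=d^{-1/9}$, $N=|\cG|/n$ and $\omega=\frac{N+n-1}{(n-1)N+1}$. With
probability $1-o(1)$, at the end of Stage 1 each position-$5$ winner has a number
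$U$ such that, up to errors $o(\delta)$,
\[
u(g)=U,\qquad v(y')=-U,\qquad v(y)=\omega U,\qquad u(g')=-\omega U.
\]
For the symmetric group, $\omega=\Theta(1/n)$ and $U=B+o(B)$. For simply transitive
actions, $\omega=1$ and $2U=B+o(B)$, and the first winner has $2U=B+o(\delta)$.
\end{theorem}

\subsection{The Averaging Process}
\begin{lemma}[Approximate averaging]\label{lem:avg}
Let $\zeta\in\mathbb R^M$ evolve by transfers of mass between coordinates, where
the recipient never exceeds the donor by more than $2\theta$. Let $\Pi$ be the convex
hull of the permutations of $(M-1,M-3,\dots,1-M)$. Let $\mathcal C$ be closed, convex
and permutation invariant, and put $\Psi=\frac12\dist(\zeta,\mathcal C+\theta\Pi)^2$.
Then a transfer from $k$ to $i$ occurs only if $\partial_i\Psi\le\partial_k\Psi$. In
particular, $\Psi$ does not increase.
\end{lemma}
\begin{proof}
Write $\zeta=\nabla\Psi+c+\theta\pi$, where $c+\theta\pi$ is the nearest point. Then $c$
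and $\pi$ maximize $\langle\nabla\Psi,\cdot\rangle$ over $\mathcal C$ and $\Pi$. If
$\partial_i\Psi>\partial_k\Psi$, this forces $c_i\ge c_k$ and $\pi_i\ge\pi_k+2$. Hence
$\zeta_i>\zeta_k+2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}, except for the last sentence]
Use the $M=|\cG|+n$ coordinates
\[
\underbrace{\zeta_g=u(g),\quad\zeta_{y'}=-v(y')}_{\text{block I}},\qquad
\underbrace{\zeta_y=B-v(y),\quad\zeta_{g'}=B+u(g')}_{\text{block II}}.
\]
Each force transfers mass between an action coordinate and a value coordinate.
The former minus the latter is $u+v-B$ on the cell, $u+v$ on confounders, and
$u+v+B$ on pairs $(g',y')$.

On the cell and on confounders, mass flows downhill unless this difference is at
most $2\mu$ in size. On pairs $(g',y')$ the forces are weak during the burst, so we
may ignore them there. Afterwards, by \eqref{eq:rect} and \eqref{eq:act}, they vanish
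unless the difference is at most $3h$ in size. So Lemma~\ref{lem:avg} applies with
$\theta=2h$ from the start of the burst. Write $\approx$ and $\lesssim$ for relations
that hold up to $\tO(d^{-1/4})$. Taking sublevel sets for $\mathcal C$, we obtain
\begin{equation}\label{eq:schur}
\phi(\zeta(t))\lesssim\phi(\zeta(t'))\qquad(t\ge t')
\end{equation}
for every permutation invariant, convex, $\tO(1)$-Lipschitz function $\phi$. In
particular $0\lesssim\zeta\lesssim B$.

At some moment of the burst, a sample of the cell has $\Lambda=B/2$. Then one of
$\zeta_g,\zeta_y$ is within $B/4+o(1)$ of $B/2$. Apply \eqref{eq:schur} to
$\|\zeta-\frac B2\one\|_2$. It follows that later the coordinates are never all
$\approx0$ or $\approx B$. After the burst we also have, since the neuron is settled,
\begin{equation}\label{eq:order}
\zeta_{g'}\lesssim\zeta_y\lesssim\zeta_g\lesssim\zeta_{y'}.
\end{equation}

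Now take $\mathcal C=\{0\}$, so that $\Psi=\tO(1)$ and
$\|\nabla\Psi-\zeta\|_\infty\le M\theta$. Only $n$ logits can be large, so
$p_j=\tOm(e^{-B})$. A confounder with $u+v\in[-B,-3M\theta]$ therefore lowers $\Psi$ at
speed $\tOm(\varpi e^{-B}\theta)\ge\tOm(d^{3/4-q/2})$. So at some time after the burst
and well before $t_1$, every confounder has $u+v\approx0$ or $u+v\approx-B$.

The second case is impossible. Each block is a complete bipartite graph of
confounders, so the block in question would consist of values $\approx0$ and
$\approx B$. If it is block I, some $\zeta_g\approx0$, and \eqref{eq:order} puts all of
block II at $\approx0$. If it is block II, then $\zeta_y\approx B$, and all of block I is at
$\approx B$. Both outcomes were excluded above.

So each block is level, up to $\approx$. This persists. Until the next transfer between
the blocks, \eqref{eq:schur} applies to each block separately. For a settled neuron,
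such a transfer joins coordinates within $3h$ of each other. At that time the whole
vector is level, and \eqref{eq:schur} keeps it so.

Call the final levels $U$ and $B-V$. The sum $\sum u-\sum v$ is conserved throughout
training and is $\approx0$ initially. This gives $V\approx\omega U$. Also $U\lesssim B$, and
$B\lesssim U+V$ by \eqref{eq:order}. For the symmetric group these bounds give
$U=B+o(B)$.
\end{proof}

\subsection{The Scale for Simply Transitive Actions}
\begin{proof}[Proof of the last sentence of Theorem~\ref{thm:shape}]
We need an upper bound on $2U-B$. The confounders are $(g,y_i)$ and $(g_i,y)$ for
$1\le i<n$, and each list contains one cell of every other class. During the burst,
each of these cells is settled or untaken. Number them so that $(g,y_i)$ and $(g_i,y)$
have the same status for all but $\Delta$ indices, with $\Delta$ minimal.

The first winner has $\Delta=0$. In the ideal race the classes are independent, and the
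winning times of the cells of a class are exchangeable. Given the race in class $j$,
$\Delta$ is thus the absolute value of a sum of $n-1$ independent centered variables in
$[-1,1]$. By Hoeffding's inequality, all $n^2$ winners have $\Delta\le n^{2/3}$ with
probability $1-o(1)$.

Put $\Lambda_i=u(g)+v(y_i)$ and $\Lambda_i'=u(g_i)+v(y)$. Let $J_i,J_i'\ge0$ be the speeds at
which these confounders lower their weights. Each integrates to $O(B)$ over the burst.
Up to weak forces,
\[
\frac12\frac d{dt}\Big[(u(g)-v(y))^2+\sum_i(u(g_i)-v(y_i))^2\Big]
=-\sum_i(J_i-J_i')(\Lambda_i-\Lambda_i').
\]
The bracket starts at $\tO(\nu^2)$. For a matched index, $J_i$ and $J_i'$ equal
$\phi_i(\Lambda_i)$ and $\phi_i(\Lambda_i')$ up to factors $1+O(h)$, where $\phi_i$ is
nondecreasing and vanishes below $-2\mu$. Consequently
\begin{equation}\label{eq:diss}
\sum_{i\text{ matched}}\int(\phi_i(\Lambda_i)-\phi_i(\Lambda_i'))(\Lambda_i-\Lambda_i')\,dt
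\le O(\Delta B^2)+\tO(h),
\end{equation}
and the integrands are nonnegative.

Let $H_i=-u(g_i)-v(y_i)$, so that $\dot H_i=J_i+J_i'$, and put
$\kappa=B\sqrt{\Delta/n}+d^{-1/8}$. During the burst $u(g)+v(y)\le B+d^{-9}$. If
$H_i\ge B+4\kappa$, one of $\Lambda_i,\Lambda_i'$ is therefore below $-1.5\kappa$, and the
integrand in \eqref{eq:diss} is at least $\kappa\dot H_i$. So the burst ends with
\[
\sum_i(H_i-B)\le4n\kappa+O(\Delta B)+\big(O(\Delta B^2)+\tO(h)\big)/\kappa
=O(n\kappa)+\tO(d^{-1/8}).
\]
By \eqref{eq:order}, the left side is $\approx$ the sum of the $n$ largest coordinates of
$\zeta$ minus the sum of the $n$ smallest. This function is covered by \eqref{eq:schur}, and
its final value is $\approx n(2U-B)$. Hence $2U-B\le O(B\sqrt{\Delta/n})+\tO(d^{-1/8})$.
\end{proof}

\section{Learning the Attention Layer}\label{app:attn}

\subsection{Preliminaries and Induction Hypothesis}
Fix a query variable $x$, and put $a=[Q_{4,3}]_{x,x}$ and $b=[Q_{4,4}]_{x,x}$. These are the
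scores of the two relevant clauses. Distractors are scored by off-diagonal entries of
row $x$. We use the time $t=\eta\cdot\text{steps}/|\cX|$. The symbol $\E$ now denotes
expectation given the query variable $x$, summed over the steps $\ell$ in the objective.
Write $*$ for the correct class at position $5$, and put
\[
\Err=\E[1-p_*],\qquad\Phi=e^{-a}+e^{-b},\qquad\epsilon=1-\alpha-\beta,\qquad\gamma=1/S.
\]

\begin{induction}\label{ind:attn}
Let $c=10^{-3}$. Throughout the training of $Q$:
\begin{enumerate}
\item[(a)] All off-diagonal entries are at most $d^{-1/2}$ in size.
\item[(b)] $\Phi\le2$ and $a-b\le c$. Also $b-a\le c$ for simply transitive actions, and
$e^b\le e^c(e^a+1)$ for the symmetric group.
\item[(c)] In rounds with $L>2$, the generated answers are correct and $\epsilon\le c^2$.
\end{enumerate}
\end{induction}

Each distractor then has mass $(1+O(d^{-1/2}))\gamma$. Moreover $\alpha,\beta=\Omega(1)$ and
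$\gamma=\Theta(\Phi)$. The bound $\Phi\le2$ says $\gamma\le2\alpha\beta/(\alpha+\beta)$, so
\begin{equation}\label{eq:hm}
\alpha+\beta-2\gamma\ge(\alpha-\beta)^2.
\end{equation}

For the winner of cell $(j,y)$, let $P_{\rm in},P_{\rm out}$ be the masses of predicates with
action inside and outside $\cG_{j,y}$. Let $A_{\rm in},A_{\rm out}$ be the masses of answers with
value equal and unequal to $y$. Theorem~\ref{thm:shape} gives
\begin{equation}\label{eq:mix}
\Lambda=2U(P_{\rm in}-A_{\rm out})+2\omega U(A_{\rm in}-P_{\rm out})\pm\delta.
\end{equation}
For $\omega=1$ this is $2U(2P_{\rm in}+2A_{\rm in}-1)\pm\delta$.

Given a sample, call a winner the \emph{main} neuron if its cell matches both $g_\ell$ and
$y_{\ell-1}$. It is an \emph{action} or \emph{value} neuron if it matches only that one, and
\emph{remote} otherwise. The correct class contains the main neuron. Each other class in
$\cY$ contains one action and one value neuron. A neuron is \emph{active} if
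$\Lambda\ge d^{-1/10}$. Inactive neurons contribute less than $e^{-1.5B}$ to any derivative,
and we omit them.

A sample with $\ell=2$ is \emph{generic} if $y_0\ne y_1$, $y_1\ne y_2$, and at most $L/10$
distracting predicates send $y_1$ to $y_2$. This has probability $1-o(1)$.

\begin{lemma}\label{lem:remote}
Wrong logits are at most $0.6B$, and no logit is clipped. A remote neuron can be active
only for the symmetric group, with $L=2$ and $\beta<\gamma$, and it then has
$\Lambda\le2B(\gamma-\beta)+o(B)$. In that situation the following holds.
\begin{enumerate}
\item[(i)] The correct class has an active remote neuron with probability at most $1/n$.
\item[(ii)] On a set of probability $\Omega(1)$ we have $1-p_*\ge1/3$, and the main neuron has
$\Lambda\le B/10$ and a slope $\sigma'$ at least half that of any active remote neuron.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\omega=1$, a remote neuron has $P_{\rm in}+A_{\rm in}\le\epsilon$ and is inactive by
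\eqref{eq:hm}. Winners of one class count disjoint clauses, so at most one is active. A
wrong one has $\Lambda\le2U(1-2\min\{\alpha,\beta\})+\delta$.

For the symmetric group, \eqref{eq:mix} bounds a wrong logit by
$2B((\alpha-\beta)_++\frac14)+o(B)$. A remote neuron has $A_{\rm out}\ge\beta$. So it can be
active only if $L=2$, $y_0\ne y_1$, and its cell contains $(g_1,y_0)$. Its class is then $y_1$,
which gives (i), and
\[
\Lambda=2U[(\gamma-\beta)+\omega(\gamma-\alpha)]\pm\delta.
\]
By \eqref{eq:hm}, activity requires $\beta<\gamma<\alpha$, so all three are within $c$ of $1/4$.
No logit is then near the clip.

On a generic sample, the main neuron has the bracket $(\alpha-\gamma)+\omega(\beta-\gamma)$
instead. By \eqref{eq:hm} this is at least the remote bracket, and it is at most
$\alpha-\beta$. The action neuron of $(g_2,y_0)$ has $\Lambda\ge2U'(\alpha-\beta)-\delta$, where
$U'$ is its own scale. Since $y_0,y_1,g_2$ are independent and uniform, $U'\ge U$ with
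probability at least $1/2$. This gives (ii).
\end{proof}

\subsection{The Potential}
\begin{lemma}\label{lem:pot}
We have $\frac d{dt}\log\Phi\le-d^{-o(1)}\Err+O(\lambda)$. For simply transitive actions, also
$\dot\Phi\le-\tOm(\lambda\Phi^2)$ whenever $\Phi\ge d^{-1/10}$.
\end{lemma}
\begin{proof}
Let $\Lambda^*$ be a neuron's preactivation at $X^*$, which is a Stage 1 input. By
\eqref{eq:key},
\[
\dot\Phi=-2\,\E[\gamma\Gamma],\qquad\Gamma=\sum_{\text{neurons}}f\,(\Lambda^*-\Lambda).
\]
Active neurons of a wrong class $j$ have $\Lambda^*\le h$. Their terms are nonnegative and sum
to at least $p_j(F_j-o(1))$. The main neuron has $\Lambda^*\ge B-h$, so its term is at least
$-h(1-p_*)$. The remaining terms come from remote neurons of the correct class. By
Lemma~\ref{lem:remote}, in expectation they cancel only an $O(1/n)$ fraction of the positive
main terms. We may therefore drop them.

If the main neuron has $\Lambda\ge\varrho$, its term is at least $(1-p_*)(B-F_*-o(1))$. Classes
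with $B-F_*+F_j\le2$ have $p_j\le e^{2-B}$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\ge\sum_{j\ne*}p_j(B-F_*+F_j-1)\ge(1-p_*)-O(\lambda).
\end{equation}
If this applies to all samples, the first claim follows.

Otherwise $\Gamma\ge0$ on the exceptional samples, and it suffices to find samples of total
probability $d^{-o(1)}$ where \eqref{eq:Gamma} applies and $1-p_*\ge d^{-o(1)}$. For $\omega=1$,
an exception forces $a,b=o(1)$ by \eqref{eq:hm}. Take $\ell=1$ and $g_1\ne g_2$, where the main
neuron and a value neuron both have $\Lambda=B/3+o(B)$. For the symmetric group, an exception
forces $L=2$ and $\alpha\le\gamma+o(1)$. Take $y_0=y_1\ne y_2$, where they have
$\Lambda=2B\alpha+o(B)$ and $2B\gamma+o(B)$.

For the second claim, \eqref{eq:Gamma} and $\Gamma\ge-h(1-p_*)$ give $\Gamma\ge-O(h\lambda)$ on every
sample. Now take $\ell=1$ and $g_1\ne g_2$, with the first winner as main neuron. This has
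probability $\tOm(1)$. There $\Lambda=B(1-2\gamma)\pm O(\delta)\in[\varrho,B]$, so
$\Gamma=\Omega(\lambda\Phi)$. This outweighs $O(h\lambda)$.
\end{proof}

\subsection{The Attention Gap Stays Small}
\begin{lemma}
Part (b) of Induction~\ref{ind:attn} holds.
\end{lemma}
\begin{proof}
It holds at $a=b=0$. We show that the drift points strictly inward on each boundary. Let
$\Lambda^{\rm p},\Lambda^{\rm a}$ be a neuron's preactivations at the two relevant clauses. Then
$\partial_a\Lambda=\alpha(\Lambda^{\rm p}-\Lambda)$ and $\partial_b\Lambda=\beta(\Lambda^{\rm a}-\Lambda)$.

\emph{The boundary $\Phi=2$.} Here $L=2$ and $\min\{\alpha,\beta\}\le\gamma$. By \eqref{eq:mix},
generic samples have $F_*\le B/10$. So $\Err\ge d\lambda$, and Lemma~\ref{lem:pot} gives
$\dot\Phi<0$.

\emph{The boundary $a-b=c$.} With $\partial=\partial_a-\partial_b$, we have
\[
\dot a-\dot b=\E\sum_{j\ne*}p_j(\partial F_*-\partial F_j).
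\]
Up to $2cB$, the derivative $\partial\Lambda$ equals $2U(\alpha-\omega\beta)$, $2U(\alpha+\beta)$,
$-2\omega U(\alpha+\beta)$ and $2U(\beta-\omega\alpha)$ for main, action, value and remote neurons
respectively. Call $j$ \emph{restoring} if its action neuron has $\Lambda\ge\varrho$. For such $j$ we
get $\partial F_*-\partial F_j\le-0.4B$, unless the correct class has an active remote neuron. That
exception costs $O(B/n)$ and occurs only when $\Err=\Omega(1)$.

If $L>2$, every wrong class in $\cY$ is restoring. The main neuron has $\Lambda>B$, so
$\partial F_*=0$, and the drift is inward.

If $L=2$, it suffices to show that non-restoring classes carry a $d^{-\Omega(1)}$ share of
$\Err$. Use the masses at step $\ell=2$. On a generic sample, $F_*$ exceeds the logit of the class
$g_2y_0$ by at most $BM_0+o(B)$, where $M_0=2(\beta-\gamma)_+$. So $\Err\ge e^{-BM_0-o(B)}$. On any
sample, \eqref{eq:mix} gives $F_*-F_j\ge BM_1-o(B)$ for non-restoring $j$, with
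\[
M_1=\begin{cases}
\alpha+\beta-2\gamma&\text{(simply transitive)},\\
2\min\{\alpha,\frac12\}-2\gamma-2(\gamma-\beta)_+&\text{(symmetric)}.
\end{cases}
\]
In the first case $F_*\ge BM_1-o(B)$, and an active value neuron trails the main neuron by at
least $2B(\alpha-\gamma)-o(B)$. Both bounds only improve at $\ell=1$. In the second case, the
margin loses $2B\gamma$ in the main neuron if $y_0\ne y_1$, or to a value neuron if $y_0=y_1$. The
last term accounts for a remote neuron. In both cases \eqref{eq:hm} gives
$M_1-M_0\ge(\alpha-\beta)^2\ge c^2/25$. The share is at most $de^{-c^2B/25+o(B)}$, which is small
enough for large $C_B$.

\emph{The boundary $b-a=c$ for simply transitive actions.} Repeat the argument with
$\alpha,\beta$ exchanged, action and value neurons exchanged, and the class $g_1y_1$ in place of
$g_2y_0$.

\emph{The boundary $\beta=e^c(\alpha+\gamma)$ for the symmetric group.} Here $\Phi\le2$ forces
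$\alpha\ge0.7\gamma$. Put $\theta=\alpha/(\alpha+\gamma)$ and $\partial=\partial_b-\theta\partial_a$. The
drift of $b-\log(1+e^a)$ is $\E\sum f\,\partial\Lambda$. By \eqref{eq:mix}, only main and value
neurons can be active. A main neuron with $0\le\Lambda\le B$ has
\[
\partial\Lambda=-\beta\Lambda-\theta\alpha(2B-\Lambda)+o(B)\le-\Omega(B).
\]
A value neuron contributes at most $p_j\beta(\Lambda-\Lambda^{\rm a})_+$, where
$\Lambda^{\rm a}=2\omega U\pm\delta$.

If $L>2$, that contribution is at most $3c^2Bp_j$. The main neuron has $\Lambda\in[\varrho,B]$ and
contributes at most $-(1-p_*)B/2$, so the drift is inward.

If $L=2$, a value neuron has $\Lambda>\Lambda^{\rm a}$ only when $y_0=y_1\ne y_2$. Such a sample
contributes in total at most
\[
2B(1-p_*)\big[\beta(\gamma-\alpha)-\theta\alpha(1-\alpha)+o(1)\big].
\]
The bracket is $-\Omega(1)$. This is clear if $\alpha\ge\gamma$. Otherwise use
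$\gamma-\alpha\le0.3\gamma$, $\theta\alpha\ge0.28\gamma$ and $1-\alpha\ge1.9\beta$.
\end{proof}

\begin{lemma}\label{lem:off}
Up to any total time $t\le d^{1/9}/\lambda$, we have $\int\Err\le d^{o(1)}(1+\lambda t)$, and part (a)
of Induction~\ref{ind:attn} holds.
\end{lemma}
\begin{proof}
The velocities of all scores in a sample sum to zero. So
$|\dot a+\dot b|=\tO(\epsilon)=\tO(d\Phi)$. Since $\Phi=\Theta(e^{-(a+b)/2})$, this gives
$1/\Phi\le\poly(d)$. Integrating Lemma~\ref{lem:pot} proves the first claim.

A given off-diagonal entry is used with probability $O(L/d)$, by a clause of mass
$O(\gamma)=O(1/L)$. Changing variables changes the logits of position $5$ by $o(1)$, so
conditioning on this use changes $\Err$ by a bounded factor. The entry thus has speed
$\tO(\Err/d)$ and moves by at most $d^{-8/9+o(1)}$.
\end{proof}

\subsection{Proof of the Main Theorems}
\begin{lemma}\label{lem:read}
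If $\alpha,\beta\in[0.49,0.51]$ on a prefix of any length, then the correct next clause has
probability at least $1-d^{-C_B/2}$.
\end{lemma}
\begin{proof}
We show that each correct logit is at least $0.8B$ and each wrong one at most $0.2B$.
Free neurons contribute $o(1)$. At positions $1,2,3$, the blank weights are at least $-o(\mu)$, so
$\Lambda\ge0.98\Lambda^*-\mu$; now use Lemmas~\ref{lem:blank} and~\ref{lem:drift}. At position $4$,
Lemma~\ref{lem:var} shows that the winner of class $j$ has $\Lambda$ equal to $2B$ times the mass of
the predicate starting with $j$, up to $o(B)$. At position $5$, Theorem~\ref{thm:shape} gives
$|\Lambda-\Lambda^*|\le0.09B$. The main neuron has $\Lambda^*\ge B-h$, the action and value neurons
have $\Lambda^*\le h$, and remote ones have $\Lambda^*\le-B+3h$.
\end{proof}

At any length $L$, we have $\alpha/\beta=e^{a-b}$ and $\epsilon=O(L\Phi)$. By
Induction~\ref{ind:attn}(b), Lemma~\ref{lem:read} therefore applies once $L\Phi$ is below a small
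absolute constant in every row.

\begin{proof}[Proof of Theorem~\ref{thm:st}]
Run Stage 2 for time $d^{1/9}/\lambda$. By Lemma~\ref{lem:pot}, $1/\Phi$ grows at speed
$\tOm(\lambda)$ whenever $\Phi\ge d^{-1/10}$. So every row ends with $\Phi\le2d^{-1/10}$. This gives the
attention bound, and $L\Phi=o(1)$ for $L=O(d^{1/11})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Train $Q$ for time $t_2=d^{C_B-3/2}$ in round 1. We show by induction that the round with
length $L=2^k$ lasts at most $t_2$ and ends with $L\Phi=O(1/C_B)$ in every row, with an absolute
implied constant. For large $C_B$, this gives both conclusions up to length $2L$. It also makes
greedy decoding correct at that length. By Lemma~\ref{lem:pot}, $\Phi$ grows by at most a factor
$1+o(1)$ in a round, so Induction~\ref{ind:attn}(c) holds in the next one.

The loss of a row is $O(B)\Err$, and $\int\Err\le d^{o(1)}$ by Lemma~\ref{lem:off}. So at some
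time within $t_2$, the loss averaged over rows is at most $d^{2-C_B}$. Rounds $k\ge2$ stop at the
first such time. At any such time, every row has $\Err\le d^{3-C_B}$. By Markov's inequality it has
a generic sample with $1-p_*\le10d^{3-C_B}$. On this sample $F_*\ge B-3\log d$, and all wrong
logits are at most $4\log d$.

Apply \eqref{eq:mix} to the main neuron and to the action neuron of $(g_2,y_0)$:
\[
2\alpha+\epsilon/5\ge1-3/C_B-o(1),\qquad\alpha-\beta\le2/C_B+o(1).
\]
Since $\epsilon=1-2\alpha+(\alpha-\beta)$, we get $\epsilon\le7/C_B$. Finally
$\epsilon=(1+o(1))L\gamma=\Theta(L\Phi)$, so $L\Phi=O(1/C_B)$. In round 1 this bound persists until time
$t_2$, because $\Phi$ grows by at most a factor $1+o(1)$.
\end{proof}

\end{document}
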